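\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ball}{\mathbb B}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Bpre}{B_{\mathrm{pre}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\regret}{Regret}

\title{Efficient Adaptive Regularization on Arbitrary Domains}
\author{Claude}
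\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive gradient methods aim to match the best preconditioner in hindsight, but the classical guarantees of this kind require the domain to be a box, an ellipsoid or a similarly structured set. McMahan and Streeter (2010) asked for competitive algorithms on arbitrary convex domains, and against richer families of regularizers. We determine what efficient algorithms can achieve on both counts when the domain is given by an oracle: in dimension $d$, the optimal competitive ratio is $\Theta(d^{1/3})$.

Our algorithm runs in polynomial time, and its regret is within a factor $54d^{1/3}$ of the regret bound of the best strongly convex regularizer in hindsight, over all norms. A variant competes with a different regularizer on every time interval. Conversely, any algorithm that makes at most $\exp(d^{1/3})$ oracle calls loses a factor $\Omega(d^{1/3})$, even against quadratic regularizers. This obstacle is computational, since a learner that is given the minimum-volume ellipsoid of the domain does polynomially better.
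\end{abstract}

\section{Introduction}

The regret of an online gradient method depends on the geometry in which it runs. A good geometry makes both the domain and the gradients look small. Since the gradients are unknown at the start, adaptive methods learn the geometry as they go \citep{duchi,ms}.

\citet{ms} proposed to judge such methods by a competitive ratio against the best regret bound available in hindsight. They obtained constant ratios for ellipsoids, and for boxes with diagonal preconditioners. For other domains their ratio depends on how well the domain is approximated by one of these shapes. They left two directions open: arbitrary feasible sets, and regularizers beyond quadratics.

An arbitrary convex set has no short description, so an algorithm has to reach it through an oracle, such as projection, separation or linear optimization. This leads to the question we study. Given oracle access to a convex domain, how close can an efficient learner come to the best regularizer in hindsight?

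We answer it up to a constant factor. Our starting point is an idea from the analysis of SAMUEL by \citet{lu}. They aggregate learners by multiplicative weights with many learning rates, and observe that the resulting second-order overhead involves no norm. It can therefore be charged to whichever preconditioner turns out to be best. We show that the same charge is valid against every regularizer. This lets us afford a much larger overhead than the logarithmic one in SAMUEL, and we spend it on the directions in which the gradients are large.

\subsection{Statement of our results}

Let $\K\subset\R^d$ be a convex body, let $g_1,\dots,g_T$ be the observed gradients, and let $I$ be an interval of rounds. With the best fixed preconditioner and step size, the standard regret bound of projected gradient descent on $I$ is
\[
\Bpre(I)=\inf_{H\succ0}\ \max_{x,y\in\K}\|x-y\|_H\,\sqrt{\sum_{\tau\in I}\|g_\tau\|_{H^{-1}}^2},
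\qquad \|x\|_H^2=x^\top Hx .
\]
With the best regularizer, the standard bound of follow-the-regularized-leader is
\[
B(I)=\inf_{\|\cdot\|,\,\psi}\ \sqrt{2\Big(\max_\K\psi-\min_\K\psi\Big)\sum_{\tau\in I}\|g_\tau\|_*^2}.
\]
Here the infimum is over all norms and all continuous $\psi:\K\to\R$ that are $1$-strongly convex in that norm. Taking $\psi$ quadratic shows that $B(I)\le\Bpre(I)$.

We give a polynomial-time algorithm that, on every convex body, guarantees with high probability
\[
\regret([1,T])\le 54\,d^{1/3}\,B([1,T]).
\]
It needs neither the horizon nor a bound on the gradients. If each linearized loss varies by at most a known $M$ over $\K$, a local version guarantees, on all intervals at once,
\[
\regret(I)=O\Big(\big(d^{1/3}+\sqrt{\log T}\big)B(I)+M\log(dT)\Big).
\]
We then prove a matching lower bound. Every algorithm with at most $\exp(d^{1/3})$ oracle calls has an instance on which
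\[
\E\,\regret([1,T])=\Omega(d^{1/3})\cdot\Bpre([1,T]).
\]
The upper bound uses the smaller benchmark and the lower bound uses the larger one. So the optimal efficient ratio is $\Theta(d^{1/3})$ for every family of strongly convex regularizers that contains the quadratics. Table~\ref{tab} compares this with earlier guarantees.

There are two main technical steps. The first is a stability bound for a leader that is both perturbed by Gaussian noise and damped by past gradients. This bound does not involve the diameter of the domain. The second is a convex body that can hide its long directions behind sets that an oracle cannot distinguish from Euclidean balls, although they are thin in every direction that the gradients use.

\subsection{When does the choice of regularizer matter?}

Let $\K=[-1,1]^d$ and let all gradients be $\pm e_1$. The smallest ellipsoid around $\K$ is a ball, and gradient descent in this geometry has the bound $2\sqrt{dT}$. In contrast, $\Bpre=2\sqrt T$. So replacing the domain by a bounding ellipsoid can cost a factor $\sqrt d$.

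Now let $\K$ be the $\ell_1$ ball, and let the gradients run $T/d$ times through the rows of a Hadamard matrix. Then $\Bpre=2\sqrt{dT}$, while an $\ell_p$ regularizer with $p$ close to $1$ gives $B=O(\sqrt{T\log d})$. Here a ratio of $d^{1/3}$ against all regularizers is a stronger guarantee than a ratio of $1$ against all preconditioners.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Method & Access to $\K$ & Benchmark & Ratio\\
\hline
\citet{ms} & oracle and ellipsoid & $B$ & $O(\sqrt d)$\\
\citet{metagrad} & oracle & $B$ & $O(\sqrt{d\log T})$\\
\citet{lu}, every interval & oracle and ellipsoid & $\Bpre$ & $O(\sqrt d\,\log T)$\\
\hline
Theorem~\ref{thm:local}, every interval & oracle & $B$ & $O(d^{1/3}+\sqrt{\log T})$\\
Corollary~\ref{cor:ratio} & oracle & $B$ & $O(d^{1/3})$\\
Theorem~\ref{thm:lower} & $\exp(d^{1/3})$ oracle calls & $\Bpre$ & $\Omega(d^{1/3})$\\
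\hline
\end{tabular}
\caption{Worst-case ratios over convex bodies in $\R^d$, with lower-order additive terms omitted. The first three rows show what the cited bounds imply through Lemma~\ref{lem:normfree} and John's theorem. ``Ellipsoid'' means that an extremal-volume ellipsoid is supplied to the algorithm.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Adaptive Regularization.}
The closest work is \citet{ms}, whose benchmark over all positive semidefinite matrices equals $\sqrt2\,\Bpre$. \citet{gks} and \citet{xie} give unified analyses for structured families of preconditioners, each suited to a particular norm ball. MetaGrad \citep{metagrad} and the algorithms of \citet{cutkosky} have second-order bounds on general domains, with a factor of order $\sqrt d$ in the worst case. ZigZag \citep{zigzag} competes with the empirical Rademacher complexity, but it needs a Burkholder function for the domain and pays its UMD constant. When the set of possible gradients is known, some regularizer is nearly minimax optimal \citep{sst}, and \citet{gsj} compute one in time exponential in $d$.

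\paragraph{Second-Order and Local Guarantees.}
Regret on intervals was introduced by \citet{hs} and strengthened by \citet{daniely}. \citet{lu} obtained full-matrix bounds on intervals, and our master algorithm is an adaptation of theirs. Its update is Prod \citep{prod}, and mixing over learning rates also underlies Squint \citep{squint}. Our base learner combines the perturbed leader \citep{kv}, analyzed through Gaussian smoothing \citep{alst}, with the log-determinant argument of the Online Newton Step \citep{hak}. It runs in an approximate $\ell$-position, a notion from Banach space theory \citep{ftj,lewis}.

\paragraph{Oracle Lower Bounds.}
It is classical that oracles can miss the long directions of a convex body \citep{bf,radii}. \citet{hk} prove oracle lower bounds for online learning with finitely many experts. \citet{bjlls} use a shield to hide later stages of a hard function from parallel queries. Our construction also hides later stages, with the added requirement that the shield must barely increase the benchmark.

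\section{Setting and Preliminaries}

\paragraph{Online convex optimization.}
In round $\tau$ the learner plays $x_\tau\in\K$, incurs a convex loss $\ell_\tau(x_\tau)$, and observes $g_\tau\in\partial\ell_\tau(x_\tau)$. On an interval $I=[s,t]$,
\[
\regret(I)=\sum_{\tau\in I}\ell_\tau(x_\tau)-\min_{u\in\K}\sum_{\tau\in I}\ell_\tau(u)
\le\max_{u\in\K}\sum_{\tau\in I}\ip{g_\tau}{x_\tau-u}.
\]
Our upper bounds apply to the right-hand side, even if $g_\tau$ is chosen after seeing $x_\tau$. Our lower bound uses linear losses fixed in advance. We write $|\cdot|$ for the Euclidean norm and $\ball$ for its unit ball.

\begin{assumption}\label{as:oracle}
The set $\K$ is compact and convex, and $r\ball\subseteq\K\subseteq R\ball$ for known $r,R>0$. The learner accesses $\K$ through an oracle that takes a convex polynomial of degree at most two and returns an arbitrary minimizer over $\K$.
\end{assumption}

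One call performs a linear optimization or a generalized projection, so it also answers a membership or separation query. Conversely, a call can be served to any accuracy from a separation oracle \citep{gls}. As is usual for projection-based methods, we treat oracle calls, real arithmetic, matrix square roots and Gaussian sampling as exact. An algorithm with failure probability $\delta$ is \emph{efficient} if its first $T$ rounds take a number of calls and operations polynomial in $d$, $T$, $\log(R/r)$ and $\log(1/\delta)$.

The width of $\K$ in direction $g$ is $w(g)=\max_{x,y\in\K}\ip g{x-y}$, and two calls compute it. The next assumption is needed only for the local guarantee.

\begin{assumption}\label{as:M}
The horizon $T\ge2$ and a number $M>0$ with $w(g_\tau)\le M$ for all $\tau$ are known.
\end{assumption}

\paragraph{Quantities that involve no norm.}
For a $d\times d$ matrix $U$ and a standard Gaussian vector $\xi$, let $\gamma(U)=\E\,w(U\xi)$. This is a norm on matrices, and it depends on $U$ only through $UU^\top$. Put
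\[
G_I=\sum_{\tau\in I}g_\tau g_\tau^\top,\qquad
W(I)=\sqrt{\sum_{\tau\in I}w(g_\tau)^2}.
\]
The following lemma is all that the algorithm needs from the benchmark. Its first inequality extends the H\"older step of \citet{lu} to all regularizers.

\begin{lemma}\label{lem:normfree}
For every interval $I$, we have $W(I)\le2B(I)$ and $\gamma(G_I^{1/2})\le2B(I)$.
\end{lemma}

By John's theorem \citep{john,ball}, there is a centered ellipsoid $\mathcal E$ with
\begin{equation}\label{eq:john}
\mathcal E\subseteq\K-\K\subseteq\sqrt d\,\mathcal E .
\end{equation}
Using it as a preconditioner shows that $B(I)\le\sqrt d\,W(I)$. This ellipsoid appears only in the analysis.

\section{An Efficient Competitive Algorithm}

Regret, $B$, $\Bpre$ and $W$ are unchanged when we replace $\K$ by $U^\top\K$ and each $g_\tau$ by $U^{-1}g_\tau$, for an invertible $U$. The algorithm begins by choosing such coordinates.

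\begin{definition}
The body $\K$ is \emph{balanced} if $\gamma(\Id)\le1$ and $\tr A\le7d\,\gamma(A)$ for all $A\succeq0$.
\end{definition}

\begin{lemma}\label{lem:position}
Under Assumption~\ref{as:oracle}, an efficient procedure finds, with probability at least $1-\delta/2$, an invertible $U$ such that $U^\top\K$ is balanced.
\end{lemma}

For the rest of this section we work in these coordinates. By Lemma~\ref{lem:normfree}, the observable quantity
\begin{equation}\label{eq:proxy}
\widehat B(I)=\max\Big\{\frac{W(I)}2,\ \frac{\tr G_I^{1/2}}{14d}\Big\}
\qquad\text{satisfies}\qquad \widehat B(I)\le B(I).
\end{equation}

\begin{algorithm}[t]
\caption{Base learner $\A(s,\beta)$}\label{alg:base}
\begin{algorithmic}
\STATE Input: starting round $s$, guess $\beta>0$, failure probability $\delta$, bound $N$ on the number of base learners that run at the same time.
\STATE Set $\sigma=8d^{1/3}\beta$, \ $\eta=d^{1/3}/\beta$, \ $\theta=0$, \ $G=0$.
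\FOR{$\tau=s,s+1,\dots$}
\STATE Draw $n_\tau=\lceil2d^2\tau^2\ln(8dN\tau^2/\delta)\rceil$ fresh standard Gaussian vectors $\xi$.
\STATE For each of them, minimize $\ip{\theta+\sigma\xi}x+\frac\eta2x^\top Gx$ over $x\in\K$.
\STATE Output the average of the minimizers.
\STATE Receive $g_\tau$, and set $\theta\leftarrow\theta+g_\tau$ and $G\leftarrow G+g_\tau g_\tau^\top$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Competing with the best local regularizer}\label{alg:master}
\begin{algorithmic}
\STATE Change coordinates by Lemma~\ref{lem:position}. Set $Q=\lceil\log_2(d^2T)\rceil$ and $N=T(Q+1)$.
\STATE For $q=0,\dots,Q$, set $\beta_q=2^qM/d$ and $\lambda_q=\min\{1/(2M),\ \sqrt{\ln N}/\beta_q\}$.
\STATE Set $p(s,q)=1$ for all $1\le s\le T$ and all $q$.
\FOR{$\tau=1,\dots,T$}
\STATE For $s\le\tau$ and all $q$, let $x_\tau(s,q)$ be the output of $\A(s,\beta_q)$.
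\STATE Play the average $x_\tau$ of these points, with weights proportional to $\lambda_q\,p(s,q)$.
\STATE Receive $g_\tau$ and pass it to these learners.
\STATE For $s\le\tau$ and all $q$, multiply $p(s,q)$ by $1+\lambda_q\ip{g_\tau}{x_\tau-x_\tau(s,q)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The base learner, Algorithm~\ref{alg:base}, is stabilized in two ways. Gaussian noise handles the directions in which the gradients have been small, and the quadratic term handles those in which they have been large. We will show that, apart from sampling error, its regret on $I$ is at most
\begin{equation}\label{eq:base}
\frac\sigma2+\eta\,W(I)^2+\frac2\eta\ln\det\big(\Id+G_I/\sigma^2\big).
\end{equation}
The last two terms have the form of a second-order expert bound, with the log-determinant in place of the logarithm of the number of experts. If $\sigma=\rho B(I)$, balance makes the log-determinant $O(d/\rho)$. The best $\eta$ then gives a ratio of order $\rho+\sqrt{d/\rho}$, which is smallest when $\rho$ has order $d^{1/3}$.

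This tuning depends on gradients that have not yet arrived. Following \citet{lu}, Algorithm~\ref{alg:master} runs a copy for each value on a geometric grid, and gives each copy its own multiplicative rate.

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{as:oracle} and~\ref{as:M}, Algorithm~\ref{alg:master} is efficient. With probability at least $1-\delta$, for all intervals $I\subseteq[1,T]$ simultaneously,
\[
\regret(I)=O\Big(\big(d^{1/3}+\sqrt{\log T}\big)B(I)+M\log(dT)\Big),
\]
where the hidden constant is absolute.
\end{theorem}

\begin{remark}
The usual analysis of the Gaussian perturbed leader pays for the Euclidean diameter of $\K$, which does not appear in \eqref{eq:base}. This matters because Gaussian widths can be estimated from an oracle to high accuracy, while diameters cannot \citep{radii}.
\end{remark}

\subsection{A Competitive Ratio with No Additive Term}

If only prefixes matter, one base learner at a time is enough. Change coordinates by Lemma~\ref{lem:position}, set $\beta=0$, and play the origin for as long as $\beta=0$. Whenever $\widehat B([1,t])>\beta$ at the end of a round $t$, set $\beta=2\widehat B([1,t])$ and switch to a fresh copy of $\A(t+1,\beta)$, with $N=1$.

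\begin{corollary}\label{cor:ratio}
Under Assumption~\ref{as:oracle}, this algorithm is efficient. With probability at least $1-\delta$, for all $T$ simultaneously,
\[
\regret([1,T])\le54\,d^{1/3}B([1,T]).
\]
\end{corollary}

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
For every sufficiently large $d$ there is a horizon $T\le d^{4/3}$ with the following property. Consider any randomized learner that makes at most $\exp(d^{1/3})$ oracle calls in its first $T$ rounds, including preprocessing. There exist a symmetric convex body with $d^{-1}\ball\subseteq\K\subseteq d\,\ball$, a valid oracle for it, and a fixed sequence of linear losses with $w(g_\tau)\le3$, such that
\[
\Bpre([1,T])\le d^{1/3}
\qquad\text{and}\qquad
\E\,\regret([1,T])\ge c\,d^{2/3},
\]
where $c>0$ is an absolute constant. This holds even if the oracle minimizes arbitrary differentiable convex functions over $\K$.
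\end{theorem}

Projections are unique, so for projection oracles the theorem does not depend on how ties are broken. An additive allowance such as $M\log(dT)$ does not affect the bound either. Together with Corollary~\ref{cor:ratio}, the theorem determines the ratio.

\begin{corollary}
Under Assumption~\ref{as:oracle}, the best worst-case competitive ratio of an efficient algorithm is $\Theta(d^{1/3})$, both against $B$ and against $\Bpre$.
\end{corollary}

Here is an outline of the construction. We split the coordinates into $b\asymp d^{1/3}$ blocks of dimension $\asymp b^2$, and the losses visit the blocks in order. Each block contains a randomly rotated binary tree of depth $b$. The losses select an unpredictable leaf of this tree, which gains $\Omega(b)$ over any learner that does not know it. The total regret is thus $\Omega(b^2)$.

The product of all the trees would make the benchmark too large. So $\K$ contains the tree of block $j$ only in combination with the winning leaves of the earlier blocks. The body now encodes the future, and we must keep the oracle from revealing it. Putting unit balls in the later blocks would hide the trees, but would again make the benchmark too large. We therefore trim these balls along every path of the tree. The trimming removes an exponentially small part of the sphere, so the learner does not detect it in time. It also brings the benchmark down to $O(b)$.

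The limit on oracle calls cannot be removed. The next statement follows from John's theorem and the standard analysis of preconditioned gradient descent, and we include it only to make this point.

\begin{proposition}\label{prop:ellipsoid}
A learner that is given the minimum-volume ellipsoid containing $\K$ can guarantee $\regret([1,T])\le4d^{1/4}\Bpre([1,T])$.
\end{proposition}

\section{Conclusion}

On a convex domain given by an oracle, the price that an efficient learner pays for not knowing the best regularizer is $\Theta(d^{1/3})$. The price is the same for quadratic and for general regularizers, and it stays the same for all budgets from a fixed polynomial up to $\exp(d^{1/3})$ calls. We have not optimized the polynomial running time. The lower bound concerns oracle access, and explicitly described domains may admit better efficient ratios.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:normfree}}

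\begin{proof}
Fix a norm and a $1$-strongly convex $\psi$. Write $D=\max_\K\psi-\min_\K\psi$ and $V=\sum_{\tau\in I}\|g_\tau\|_*^2$.

Strong convexity at the midpoint of $x,y\in\K$ gives $\|x-y\|^2\le8D$. Hence $w(g)^2\le8D\|g\|_*^2$, and $W(I)\le2\sqrt{2DV}$.

The conjugate $\psi^*(\theta)=\max_{x\in\K}\{\ip\theta x-\psi(x)\}$ is $1$-smooth in the dual norm \citep{kst}:
\[
\psi^*(\theta+g)\le\psi^*(\theta)+\ip{\nabla\psi^*(\theta)}g+\tfrac12\|g\|_*^2 .
\]
Let $Z=\sum_{\tau\in I}z_\tau g_\tau$ with independent standard Gaussians $z_\tau$, so that $Z$ has the law of $G_I^{1/2}\xi$. Adding the terms one at a time gives $\E\,\psi^*(\lambda Z)\le-\min_\K\psi+\lambda^2V/2$ for every $\lambda>0$. Also $\lambda\max_{x\in\K}\ip Zx\le\psi^*(\lambda Z)+\max_\K\psi$. Since $Z$ is symmetric,
\[
\gamma(G_I^{1/2})=2\,\E\max_{x\in\K}\ip Zx\le2\inf_{\lambda>0}\Big(\frac D\lambda+\frac{\lambda V}2\Big)=2\sqrt{2DV}.
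\]
Taking the infimum over the norm and $\psi$ proves both claims.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:position}}

\begin{proof}
We first approximate $\gamma$ uniformly. Let $\epsilon=1/(15d)$ and $n=\lceil\pi\epsilon^{-2}(d^2\ln(3/\epsilon)+\ln(4/\delta))\rceil$. Draw standard Gaussian vectors $\xi_1,\dots,\xi_n$, and define the seminorm $\hat\gamma(U)=\frac1n\sum_iw(U\xi_i)$.

For $y\in\K-\K$ we have $\gamma(U)\ge\E|\ip{U\xi}y|=\sqrt{2/\pi}\,|U^\top y|$. So $\xi\mapsto w(U\xi)$ is $\sqrt{\pi/2}\,\gamma(U)$-Lipschitz, and Gaussian concentration gives, for each fixed $U$,
\[
\Pr\big[|\hat\gamma(U)-\gamma(U)|>\epsilon\gamma(U)\big]\le2e^{-n\epsilon^2/\pi}.
\]
The sphere $\{\gamma=1\}$ has an $\epsilon$-net in the norm $\gamma$ of size at most $(3/\epsilon)^{d^2}$. With probability at least $1-\delta/2$, we have $|\hat\gamma-1|\le\epsilon$ on the whole net. Assume this from now on. The maximum $a$ of $\hat\gamma$ on the sphere satisfies $a\le1+\epsilon+\epsilon a$, so $a\le1+3\epsilon$. The minimum is at least $1-\epsilon-\epsilon a\ge1-3\epsilon$. Thus $(1-3\epsilon)\gamma\le\hat\gamma\le(1+3\epsilon)\gamma$ everywhere.

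Next we maximize the concave function $\det(U)^{1/d}$ over the convex set $\{U\succeq0:\hat\gamma(U)\le1-3\epsilon\}$. A value and a subgradient of $\hat\gamma$ cost $2n$ oracle calls. Since $r\|U\|_{\mathrm{op}}\le\gamma(U)\le2R\|U\|_F$, this set lies between two balls of symmetric matrices whose radii have ratio $\mathrm{poly}(d)R/r$. The ellipsoid method therefore finds a feasible $U$ within a factor $1-1/(4d)$ of the optimum in $\mathrm{poly}(d,\log(R/r))$ iterations. We stop it after that many iterations in any case, and return $\Id$ if it has found no invertible matrix.

Feasibility gives $\gamma(U)\le1$. Let $U'$ be any matrix with $\gamma(U')\le1$. Then $\frac{1-3\epsilon}{1+3\epsilon}(U'U'^\top)^{1/2}$ is feasible, so
\begin{equation}\label{eq:det}
|\det U'|\le\Big(\frac{1+3\epsilon}{1-3\epsilon}\Big)^d\Big(1-\frac1{4d}\Big)^{-d}\det U\le e\det U .
\end{equation}
The functional $\gamma$ of the body $U^\top\K$ is $A\mapsto\gamma(UA)$, and its value at $\Id$ is at most $1$. For a nonzero $A\succeq0$, put $\alpha=1/(d\,\gamma(UA))$. Then $\gamma(U(\Id+\alpha A))\le1+1/d$, and \eqref{eq:det} gives
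\[
1+\alpha\tr A\le\det(\Id+\alpha A)\le e(1+1/d)^d\le e^2 .
\]
Hence $\tr A\le7d\,\gamma(UA)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

Fix $\sigma,\eta>0$. For $G\succeq0$ define
\[
\varphi_G(\theta)=\min_{x\in\K}\Big\{\ip\theta x+\frac\eta2x^\top Gx\Big\},
\qquad
\Phi_G(\theta)=\E\,\varphi_G(\theta+\sigma\xi).
\]
The function $\varphi_G$ is concave and Lipschitz. So for almost every $\theta$ the minimizer $x(\theta)$ is unique and equals $\nabla\varphi_G(\theta)$. The function $\Phi_G$ is smooth and concave, with
\begin{equation}\label{eq:stein}
\nabla\Phi_G(\theta)=\E\,x(\theta+\sigma\xi)\in\K,
\qquad
\nabla^2\Phi_G(\theta)=\frac1\sigma\,\E\big[x(\theta+\sigma\xi)\,\xi^\top\big].
\end{equation}
The next lemma combines the two sources of stability.

\begin{lemma}\label{lem:hessian}
Let $A=-\nabla^2\Phi_G(\theta)$, let $g\in\R^d$, and let $\kappa=g^\top(\sigma^2\Id+G)^{-1}g$. Then
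\[
g^\top Ag\le\tfrac12\sqrt\kappa\,w(g)+\kappa/\eta .
\]
\end{lemma}

\begin{proof}
The Hessian is symmetric, so we may transpose \eqref{eq:stein} to get $\sigma Ag=-\E[\xi X]$, where $X=\ip g{x(\theta+\sigma\xi)}$. For a unit vector $v$, Cauchy--Schwarz gives $|\E[\ip v\xi X]|\le\sqrt{\mathrm{Var}\,X}$. The variable $X$ lies in an interval of length $w(g)$. Therefore
\begin{equation}\label{eq:noise}
\sigma|Ag|\le w(g)/2 .
\end{equation}

Let $x$ and $x'$ be minimizers at $\zeta$ and $\zeta+\epsilon g$. Adding their first-order optimality conditions gives $\eta\|x-x'\|_G^2\le\epsilon\ip g{x-x'}$. Put $\zeta=\theta+\sigma\xi$, take expectations, and apply Jensen's inequality on the left. Since $\E[x-x']=\epsilon Ag+o(\epsilon)$, dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives
\begin{equation}\label{eq:damp}
\eta\|Ag\|_G^2\le g^\top Ag .
\end{equation}

Write $a=g^\top Ag\ge0$. By Cauchy--Schwarz, \eqref{eq:noise} and \eqref{eq:damp},
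\[
a^2\le\kappa\big(\sigma^2|Ag|^2+\|Ag\|_G^2\big)\le\kappa\,w(g)^2/4+\kappa a/\eta .
\]
Solving this quadratic inequality proves the lemma.
\end{proof}

For the learner $\A(s,\beta)$, let $\theta_\tau$ and $G_\tau$ denote its state after round $\tau$, with $\theta_{s-1}=0$ and $G_{s-1}=0$. The conditional mean of its output in round $\tau$ is $\bar x_\tau=\nabla\Phi_{G_{\tau-1}}(\theta_{\tau-1})$.

\begin{lemma}\label{lem:base}
Let $\K$ be balanced and let $I=[s,t]$. For every gradient sequence and every $u\in\K$, the sum $\sum_{\tau\in I}\ip{g_\tau}{\bar x_\tau-u}$ is at most \eqref{eq:base}. If $\widehat B(I)\le\beta$, it is at most $12d^{1/3}\beta$.
\end{lemma}

\begin{proof}
Define
\[
D_\tau=\Phi_{G_{\tau-1}}(\theta_{\tau-1})+\ip{g_\tau}{\bar x_\tau}-\Phi_{G_{\tau-1}}(\theta_\tau),
\qquad
\kappa_\tau=g_\tau^\top(\sigma^2\Id+G_{\tau-1})^{-1}g_\tau .
\]
Taylor's formula and Lemma~\ref{lem:hessian} give $D_\tau\le\frac14\sqrt{\kappa_\tau}\,w(g_\tau)+\kappa_\tau/(2\eta)$. All gradients of $\Phi_{G_{\tau-1}}$ lie in $\K$, so we also have $D_\tau\le w(g_\tau)$. Use the first bound when $\kappa_\tau\le1$ and the second otherwise. With $\bar\kappa_\tau=\min\{1,\kappa_\tau\}$, this yields
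\[
D_\tau\le\sqrt{\bar\kappa_\tau}\,w(g_\tau)+\frac{\bar\kappa_\tau}{2\eta}
\le\frac\eta2w(g_\tau)^2+\frac{\bar\kappa_\tau}\eta
\le\frac\eta2w(g_\tau)^2+\frac2\eta\ln(1+\kappa_\tau).
\]
By the matrix determinant lemma, $\sum_{\tau\in I}\ln(1+\kappa_\tau)=\ln\det(\Id+G_I/\sigma^2)$.

Since $\Phi_G$ is nondecreasing in $G$, summing the definition of $D_\tau$ gives
\[
\sum_{\tau\in I}\ip{g_\tau}{\bar x_\tau}\le\Phi_{G_t}(\theta_t)-\Phi_0(0)+\sum_{\tau\in I}D_\tau .
\]
Here $-\Phi_0(0)=\sigma\gamma(\Id)/2\le\sigma/2$. Because $0\in\K$, we have $|\ip{g_\tau}u|\le w(g_\tau)$. Evaluating the objective at $u$ therefore gives $\Phi_{G_t}(\theta_t)\le\ip{\theta_t}u+\frac\eta2W(I)^2$. This proves the bound \eqref{eq:base}.

Finally, $\ln(1+a^2)\le a$ for $a\ge0$, so the log-determinant is at most $\tr G_I^{1/2}/\sigma$. If $\widehat B(I)\le\beta$, then \eqref{eq:base} is at most
\[
\frac\sigma2+4\eta\beta^2+\frac{28d\beta}{\eta\sigma}=(4+4+3.5)\,d^{1/3}\beta. \qedhere
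\]
\end{proof}

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta/2$, the outputs $\hat x_\tau$ of every base learner satisfy $\sum_{\tau\in I}|\ip{g_\tau}{\hat x_\tau-\bar x_\tau}|\le W(I)$ on every interval $I$ during which it runs. The same holds if different rounds of $I$ use different base learners.
\end{lemma}

\begin{proof}
Use coordinates in which the ellipsoid $\mathcal E$ of \eqref{eq:john} is the unit ball. Then $|g|\le w(g)$, and each coordinate ranges over an interval of length at most $\sqrt d$ on $\K$. Given the past, Hoeffding's inequality in each coordinate shows that
\[
\Pr\Big[|\hat x_\tau-\bar x_\tau|>\frac1{2\tau}\Big]\le2d\exp\Big(-\frac{n_\tau}{2d^2\tau^2}\Big)\le\frac\delta{4N\tau^2}.
\]
The union of these events over all learners and rounds has probability at most $\delta/2$. Outside it, the sum is at most $\sum_{\tau\in I}w(g_\tau)/(2\tau)\le W(I)$, by Cauchy--Schwarz.
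\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Round $\tau$ makes at most $Nn_\tau$ oracle calls, so the algorithm is efficient. Assume the events of Lemmas~\ref{lem:position} and~\ref{lem:sample}.

Let $r_\tau(s,q)=\ip{g_\tau}{x_\tau-x_\tau(s,q)}$. Then $|r_\tau(s,q)|\le w(g_\tau)$ and $|\lambda_qr_\tau(s,q)|\le1/2$, so all weights stay positive. The choice of $x_\tau$ gives $\sum_{s\le\tau,\,q}\lambda_qp(s,q)r_\tau(s,q)=0$. Hence the sum of all the $p(s,q)$ always equals $N$.

Fix $I=[s,t]$. After round $t$ we have $\prod_{\tau\in I}(1+\lambda_qr_\tau(s,q))=p(s,q)\le N$. Since $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, it follows that
\begin{equation}\label{eq:prod}
\sum_{\tau\in I}r_\tau(s,q)\le\frac{\ln N}{\lambda_q}+\lambda_qW(I)^2 .
\end{equation}

We have $B(I)\le M\sqrt{dT}\le\beta_Q$. Let $q$ be the smallest index with $\beta_q\ge B(I)$, so that $\beta_q\le2B(I)+M/d$. Then $W(I)\le2\beta_q$, and \eqref{eq:prod} is at most $2M\ln N+5\beta_q\sqrt{\ln N}$. By \eqref{eq:proxy} and Lemmas~\ref{lem:base} and~\ref{lem:sample}, the linearized regret of $\A(s,\beta_q)$ on $I$ is at most $(12d^{1/3}+2)\beta_q$. Adding the two bounds,
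\[
\regret(I)\le\big(12d^{1/3}+2+5\sqrt{\ln N}\big)\Big(2B(I)+\frac Md\Big)+2M\ln N .
\]
The theorem follows because $\ln N=O(\log T+\log d)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ratio}}

\begin{proof}
Round $\tau$ makes at most $n_\tau+2$ oracle calls. Assume the events of Lemmas~\ref{lem:position} and~\ref{lem:sample}. Fix $T$ and $u\in\K$, and write $B=B([1,T])$. Each new guess is more than twice the previous one. By \eqref{eq:proxy}, every guess set by the end of round $T$ is at most $2B$. So these guesses sum to at most $4B$.

A round $t$ that triggers a switch contributes at most $w(g_t)\le2\widehat B([1,t])$, which is the new guess. These rounds contribute at most $4B$ in total.

The other rounds played with a guess $\beta$ form an interval $J$. Since $\widehat B$ is monotone under inclusion, $\widehat B(J)\le\beta$. If $\beta=0$, all gradients in $J$ vanish. Otherwise Lemma~\ref{lem:base} bounds the regret of the mean outputs on $J$ by $12d^{1/3}\beta$. Sampling adds at most $W([1,T])\le2B$ over all rounds. The total is at most $(48d^{1/3}+6)B\le54d^{1/3}B$.
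\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $b$ be the largest even integer with $240^2b^3\le d$, and set
\[
m=(240b)^2,\qquad L=b^3/2,\qquad T=bL .
\]
Then $bm\le d$ and $T\le d^{4/3}$. For large $d$ we have $38b\le d^{1/3}\le40b$.

\paragraph{The tree.}
Nodes are binary strings of length at most $b$, and leaves are those of length $b$. We write $\mu\preceq\omega$ if $\mu$ is a nonempty prefix of $\omega$. For a leaf $\omega$, let $C(\omega)$ be the set of its $b$ nonempty prefixes and their $b$ siblings.

\begin{lemma}\label{lem:gram}
There are vectors $v_\mu\in\R^m$, one for each non-root node, such that for all leaves $\omega,\omega'$ the Gram matrix of $\{v_\mu:\mu\in C(\omega)\cup C(\omega')\}$ is within $1/(16\sqrt b)$ of the identity in operator norm.
\end{lemma}

\begin{proof}
Take independent $N(0,1/m)$ entries. For an $m\times k$ matrix of this kind with $k\le m$, all singular values are within $(\sqrt k+a)/\sqrt m$ of $1$, except with probability $2e^{-a^2/2}$ \citep{ds}. With $k\le4b$ and $a=3\sqrt b$, this deviation is at most $1/(48\sqrt b)$. The Gram matrix deviates by at most three times as much. The union bound over pairs of leaves succeeds because $4^b\cdot2e^{-9b/2}<1$.
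\end{proof}

Fix such vectors. Let $y_\omega=\sum_{\mu\preceq\omega}v_\mu$, and let $\Delta$ be the convex hull of the $y_\omega$ over all leaves. Then $|y_\omega|^2\le2b$. Applying Lemma~\ref{lem:gram} to the indicator vector of the prefixes of $\omega'$, which has norm $\sqrt b$, gives
\begin{equation}\label{eq:tree}
\sum_{\mu\in C(\omega)}\big(\ip{v_\mu}{y_{\omega'}}-\mathbf 1[\mu\preceq\omega']\big)^2\le\frac1{16^2}
\qquad\text{for all leaves }\omega,\omega' .
\end{equation}

\paragraph{The trimmed ball.}
Define the symmetric convex set
\[
S=\Big\{a\in\R^m:\ |a|\le1,\ \ \sum_{\mu\in C(\omega)}\ip{v_\mu}a^2\le\frac1b\ \text{ for every leaf }\omega\Big\}.
\]

\begin{lemma}\label{lem:shield}
The set $S$ contains $(2b)^{-1/2}\ball$, and $|\ip ay|\le1$ for all $a\in S$ and $y\in\Delta$. A uniformly random unit vector lies outside $S$ with probability at most $e^{-3000b}$.
\end{lemma}

\begin{proof}
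Let $F_\omega$ be the matrix with columns $v_\mu$ for $\mu\in C(\omega)$. Then $\|F_\omega\|_{\mathrm{op}}^2\le2$, which gives the first claim. The second is Cauchy--Schwarz over the $b$ prefixes of a leaf.

For the third, take a $1/2$-net of the unit sphere of $\R^{2b}$ with at most $25^b$ points. If a unit vector $a$ is outside $S$, then $\ip a{F_\omega z}\ge1/(2\sqrt b)$ for some leaf $\omega$ and some net point $z$. For a fixed unit vector $v$, the spherical cap bound is $\Pr[\ip av\ge\epsilon]\le e^{-m\epsilon^2/2}$ \citep{ball}. Since $|F_\omega z|^2\le2$, the total probability is at most $50^be^{-m/(16b)}=50^be^{-3600b}$.
\end{proof}

\paragraph{The losses in one block.}
A \emph{run} is the following random process of $L$ rounds, started at the root. If the current node $\nu$ is a leaf, the gradient is $0$. Otherwise one of two things happens.
\begin{itemize}
\item With probability $1/(b^2+1)$ there is a \emph{spike}. We pick a child $\mu$ of $\nu$ uniformly, output the gradient $v_\mu$, and move to the other child.
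\item With the remaining probability there is a \emph{drift}. We output $-(v_{\nu0}+v_{\nu1})/(2b^2)$ and stay at $\nu$.
\end{itemize}
Each gradient has conditional mean zero given the earlier rounds. Spikes have norm at most $2$, and drifts have norm at most $b^{-2}$. The \emph{winner} $\omega$ of the run is its final node, padded with zeros to a leaf.

Let $V$ be the matrix whose columns are the spikes of the run, of which there are at most $b$. The spiked nodes are siblings of prefixes of $\omega$. So none of them is a prefix of $\omega$, and at most one is a prefix of any given leaf. By \eqref{eq:tree} and the definition of $S$,
\begin{equation}\label{eq:spikes}
|V^\top y_\omega|\le\tfrac1{16},\qquad
|V^\top y|\le\tfrac{17}{16}\ \ (y\in\Delta),\qquad
|V^\top a|\le b^{-1/2}\ \ (a\in S).
\end{equation}

\begin{lemma}\label{lem:gain}
For large $b$, the expected total loss of $y_\omega$ in a run is at most $-b/10$.
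\end{lemma}

\begin{proof}
By \eqref{eq:spikes}, the spikes contribute at most $\sqrt b/16$ in total. In a drift round, exactly one child of the current node is a prefix of $\omega$. By \eqref{eq:tree}, that round contributes at most $-\frac78\cdot\frac1{2b^2}$.

The expected number of spikes is at most $L/(b^2+1)\le b/2$. So with probability at least $1/2$ there are fewer than $b$ spikes, and then there are at least $L-b$ drifts. The expected loss is at most
\[
\frac{\sqrt b}{16}-\frac{7(L-b)}{32b^2}=-\frac{7b}{64}+O(\sqrt b). \qedhere
\]
\end{proof}

\paragraph{The random instance.}
Split $\R^d$ into a block $0$ of dimension $d-bm$, which serves only as padding, and blocks $1,\dots,b$ of dimension $m$. Write $x^j$ for block $j$ of a vector $x$. Independently draw Haar orthogonal matrices $O_1,\dots,O_b$ and $b$ runs, with winners $\omega_1,\dots,\omega_b$. Put
\[
u_j=O_jy_{\omega_j},\qquad \Delta_j=O_j\Delta,\qquad S_j=O_jS .
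\]
The game has $b$ phases of $L$ rounds. In phase $j$, the gradients are those of run $j$, rotated by $O_j$ and placed in block $j$. The domain is $\K=\conv\bigcup_{i=0}^b(P_i\cup-P_i)$, where
\begin{align*}
P_0&=\ball\times S_1\times\dots\times S_b,\\
P_i&=\ball\times\{u_1\}\times\dots\times\{u_{i-1}\}\times\Delta_i\times S_{i+1}\times\dots\times S_b\qquad(1\le i\le b).
\end{align*}
It contains $(2b)^{-1/2}\ball$, and $|x|^2\le3b^2$ for all $x\in\K$. We have $w(g_\tau)\le3$ in every round, by \eqref{eq:spikes} for spikes and by the norm bound for drifts. The comparator $u=(0,u_1,\dots,u_b)$ lies in $P_b$, and Lemma~\ref{lem:gain} gives
\begin{equation}\label{eq:comp}
\E\sum_{\tau=1}^T\ip{g_\tau}u\le-\frac{b^2}{10}.
\end{equation}

\begin{lemma}\label{lem:bench}
Every realization of the instance satisfies $\Bpre([1,T])\le9b$.
\end{lemma}

\begin{proof}
Let $V_j$ be the matrix of rotated spikes of phase $j$, and let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of the vector $V_j^\top u_j$. Let $H'$ be block diagonal, with block $j\ge1$ equal to $V_j(\Pi_j+\Id/b)V_j^\top$. Block $0$, and any block without spikes, is zero. Put $H=H'+\Id/b^2$.

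Let $x\in P_i$. We use \eqref{eq:spikes} to bound the contribution of each block to $x^\top H'x$. A block $1\le j<i$ contributes at most $1/b$, because $\Pi_jV_j^\top u_j=0$. Block $i$ contributes at most $2(17/16)^2\le3$. A block $j>i$ contributes at most $2/b$. So $x^\top H'x\le5$ and $\|x\|_H^2\le8$. It follows that $\|x-y\|_H^2\le32$ for all $x,y\in\K$.

Block $j$ of $H$, call it $H_j$, dominates $V_j(\Pi_j+\Id/b)V_j^\top$. Hence $V_j^\top H_j^{-1}V_j\preceq(\Pi_j+\Id/b)^{-1}$. This last matrix has at most $b$ eigenvalues. At most one of them equals $b$, and the others are at most $1$. So the spikes of each phase contribute at most $2b$ to $\sum_\tau\|g_\tau\|_{H^{-1}}^2$. Each drift contributes at most $b^2\cdot b^{-4}$, and there are at most $b^4/2$ drifts. Altogether $\Bpre([1,T])^2\le32(2b^2+b^2/2)=80b^2$.
\end{proof}

\paragraph{Simulating the oracle.}
For $1\le j\le b$, the sets $\pm P_i$ with $i\le j$ all have the same factors after block $j$. Thus
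\begin{equation}\label{eq:visible}
\conv\bigcup_{i\le j}(P_i\cup-P_i)=\K_j'\times S_{j+1}\times\dots\times S_b\ \subseteq\ \K
\end{equation}
for a symmetric convex body $\K_j'$ in blocks $0,\dots,j$. Define
\[
\K_j=\K_j'\times\ball\times\dots\times\ball .
\]
The body $\K_j$ depends only on $O_1,\dots,O_j$ and $\omega_1,\dots,\omega_{j-1}$. Call a vector $a\in\R^d$ \emph{$j$-generic} if, for every $l>j$, either $a^l=0$ or $a^l/|a^l|\in S_l$.

\begin{lemma}\label{lem:sim}
Let $f$ be convex and differentiable, let $z$ minimize $f$ over $\K_j$, and let $q=-\nabla f(z)$. If $z$ and $q$ are $j$-generic, then $z$ minimizes $f$ over $\K$.
\end{lemma}

\begin{proof}
For $l>j$ we have $|z^l|\le1$, so genericity gives $z^l\in S_l$. By \eqref{eq:visible}, $z\in\K$. Optimality over $\K_j$ gives
\[
\ip qz=\max_{x\in\K_j}\ip qx=\max_{x'\in\K_j'}\ip{(q^0,\dots,q^j)}{x'}+\sum_{l>j}|q^l| .
\]
Now let $x\in\pm P_i$ for any $i$. Its blocks $0,\dots,j$ form a point of $\K_j'$. This holds by definition if $i\le j$, and it holds for $i>j$ because $u_j\in\Delta_j$. Each later block $x^l$ lies in $S_l$ or in $\pm\Delta_l$. In the first case $\ip{q^l}{x^l}\le|q^l|$ because $S_l\subseteq\ball$. In the second case the same inequality follows from the genericity of $q$ and Lemma~\ref{lem:shield}. Hence $\ip qx\le\ip qz$ on all of $\K$, which is the optimality condition for $z$.
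\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that on every transcript, consistent or not, the learner respects its budget of calls and plays points of norm at most $2b$. If it would do otherwise, let it play $0$ from then on. This does not change its behavior on our instances with a valid oracle.

Consider first a \emph{simulated game}. Every call made while choosing $x_\tau$, for a round $\tau$ of phase $j$, is answered with the minimum-norm minimizer over $\K_j$. Preprocessing counts as part of phase $1$. In this game, everything the learner has seen before playing $x_\tau$ is determined by its own randomness, by $O_1,\dots,O_j$, by the first $j-1$ runs, and by the earlier rounds of run $j$. This has two consequences.

First, $g_\tau$ has conditional mean zero given this information. So the learner's expected total loss in the simulated game is $0$.

Second, for each call in phase $j$, the vectors $z$ and $q$ of Lemma~\ref{lem:sim} are independent of $O_{j+1},\dots,O_b$. For a unit vector $a$ independent of $O_l$, the vector $O_l^\top a$ is uniform on the sphere. By Lemma~\ref{lem:shield} and a union bound over phases, calls, blocks and the two vectors, the probability that some call has a non-generic $z$ or $q$ is at most
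\[
\epsilon=2b^2e^{40b}e^{-3000b}.
\]

In the \emph{real game}, the oracle returns the simulated answer whenever that answer is a minimizer over $\K$, and otherwise returns the minimum-norm minimizer over $\K$. This is a valid oracle. By Lemma~\ref{lem:sim}, the two games coincide except with probability $\epsilon$. In either game, the total loss is at most $2\cdot2b\cdot T=2b^5$ in absolute value. So the learner's expected loss in the real game is at least $-4b^5\epsilon$. Together with \eqref{eq:comp}, this gives, for large $b$,
\[
\E\,\regret([1,T])\ge\frac{b^2}{10}-4b^5\epsilon\ge\frac{b^2}{11}.
\]
Some fixed realization of the rotations and runs attains this bound, with the expectation taken only over the learner's randomness. For that realization, Lemma~\ref{lem:bench} gives $\Bpre([1,T])\le9b\le d^{1/3}$. The theorem follows with $c=1/(11\cdot40^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ellipsoid}}

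\begin{proof}
Apply an affine map that makes the given ellipsoid the unit ball. By John's theorem, some distribution on $\K$ has mean zero and covariance $\Id/d$. Two independent samples from it show that $\max_{x,y\in\K}\|x-y\|_H^2\ge2\tr H/d$ for every $H\succ0$.

Write $G_t=G_{[1,t]}$ and $W_t=W([1,t])$, and skip rounds with zero gradient. Cauchy--Schwarz gives $(\tr G_T^{1/2})^2\le\tr H\cdot\tr(H^{-1}G_T)$. Hence $\tr G_T^{1/2}\le\sqrt d\,\Bpre([1,T])$. By H\"older's inequality, $W_T\le\Bpre([1,T])$.

Let $\alpha=d^{1/4}$, $H_0=0$ and $H_t=\alpha\big(W_t\Id+\sum_{\tau\le t}g_\tau g_\tau^\top/W_\tau\big)$. Let $x_{t+1}$ be the projection of $x_t-H_t^{-1}g_t$ onto $\K$ in the norm $\|\cdot\|_{H_t}$. The standard analysis \citep{duchi} bounds the regret against $u\in\K$ by
\[
\frac12\sum_t\|x_t-u\|_{H_t-H_{t-1}}^2+\frac12\sum_t\|g_t\|_{H_t^{-1}}^2 .
\]
The first term is at most $\frac\alpha2\big(4W_T+\sum_tw(g_t)^2/W_t\big)\le3\alpha W_T$. For the second, we have $H_t\succeq\alpha(W_t\Id+G_t/W_t)\succeq2\alpha G_t^{1/2}$. Also $\sum_tg_t^\top G_t^{-1/2}g_t\le2\tr G_T^{1/2}$, with pseudo-inverses \citep[Lemma~10]{duchi}. So the second term is at most $\tr G_T^{1/2}/(2\alpha)$. The total is at most $3.5\,d^{1/4}\Bpre([1,T])$.
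\end{proof}

\end{document}
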